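# A converse to the algebraic theory of multiplicative Schwarz methods for elements with zero row sums

Claude

*Autonomous unpublished manuscript*

**Summary.** The multiplicative Schwarz method converges for every choice of overlapping subdomains if the coefficient matrix is a nonsingular M-matrix or is symmetric positive definite. We show that for families of nondegenerate element matrices with zero row sums there is no third case. The method converges for all assemblies of the elements, all positive coefficients and all decompositions if and only if all elements have nonpositive off-diagonal entries or all are symmetric positive semidefinite. For any other family of coercive elements the spectral radius can be arbitrarily large, and for eight-node elements this happens on cubic grids. The divergent examples are not explicit, and no bound is imposed on their overlap or coefficient contrast. Without the condition on the row sums a third class does exist: elements of order $k$ within distance $c/\log(2k)$ of the identity. This order of magnitude is sharp.

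*Mathematics Subject Classification:* 65F10, 65N55, 15B48

## 1. Introduction

Let

$$Ax=b \tag{1}$$

be a linear system in $n$ unknowns. A *decomposition* is a finite list $S_1,\dots,S_p$ of nonempty sets, the subdomains, whose union is $\{1,\dots,n\}$. If $R_t$ denotes restriction to $S_t$, one sweep of the multiplicative Schwarz method multiplies the error by

$$T=(I-P_p)\cdots(I-P_1),\qquad P_t=R_t^T(R_tAR_t^T)^{-1}R_tA. \tag{2}$$

We say that the method *converges unconditionally* for $A$ if all principal submatrices of $A$ are nonsingular and $\rho(T)<1$ for every decomposition.

Benzi, Frommer, Nabben and Szyld [1] developed parallel theories for two classes with this property, the nonsingular M-matrices and the symmetric positive definite (s.p.d.) matrices. Their proofs use a weighted maximum norm and the energy norm, respectively. The same two arguments appear for differential equations in the work of Lions [9], and the first extends to H-matrices [3].

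Both hypotheses can be checked element by element, and then hold however the elements are assembled and weighted. Many discretizations of nonsymmetric problems satisfy neither. It is therefore natural to ask whether some weaker condition on the elements would do. For instance, an element might be very nearly symmetric and also very nearly have the sign pattern of an M-matrix.

The known results do not decide this question. Reich's converse theorem [13] assumes symmetry. Chazan and Miranker [6] showed that the H-matrix property is necessary for chaotic relaxation, but they allow outdated values, which do not occur in (2). Sufficient conditions outside the two classes restrict the decomposition: Cai and Widlund [5] use bounded overlap and a sufficiently fine coarse grid, and Echeverría, Liesen and Tichý [7] treat two subdomains.

We answer the question for nondegenerate elements with zero row sums, the form taken by scalar diffusion and convection terms. A family of such elements gives unconditional convergence for all assembled matrices only if it belongs to one of the two known classes (Theorem 4.2). One positive off-diagonal entry and one failure of symmetry, however small, rule it out. For coercive eight-node elements the same is true when only cubic grids are allowed (Theorem 5.1). The row sum condition cannot be dropped, as we show by exhibiting a new class of matrices with unconditional convergence (Theorem 6.2).

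Theorems 4.2 and 5.1 concern families of matrices, and do not characterize the individual matrices for which the method converges. They allow arbitrary overlap and coefficient contrast, and their proofs give no useful bound on the size of a divergent example.

Our approach is to prescribe the history of the error at each node and to treat the weights of the elements as unknowns. The existence of a growing error then becomes a linear feasibility problem. Its dual asks for what we call a test map; the energy norm and the maximum norm each supply one. We use Ramsey's theorem to show that outside the two classes no test map exists. The duality is of the kind used for stresses in tensegrity frameworks [14], and the use of Ramsey's theorem follows the construction of spreading models by Brunel and Sucheston [4].

## 2. Auxiliary results

We write $\mathbf 1$ for a vector of ones, $e_t$ for a coordinate vector, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product.

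An *element* is a real $k\times k$ matrix $K$, $k\ge2$, with $K\mathbf 1=0$, which is nondegenerate in the following sense: its diagonal entries are positive, and its principal submatrices of order $k-1$ are nonsingular. It is a *Z-element* if its off-diagonal entries are nonpositive. It is *coercive* if $K+K^T$ is positive semidefinite with kernel spanned by $\mathbf 1$; in that case $K^T\mathbf 1=0$. Symmetric positive semidefinite elements are coercive.

Let $\mathcal K$ be a family of elements, possibly of different orders. A *network* over $\mathcal K$ has nodes $0,1,\dots,n$ and finitely many cells. Node $0$ represents the Dirichlet boundary. A cell $Q$ consists of an element $K_Q\in\mathcal K$ of some order $k$, a weight $\gamma_Q>0$, and a list of $k$ nodes in which only $0$ may be repeated. Every node must be linked to node $0$ by a chain of cells.

Let $R_Q$ be the $k\times n$ matrix that extracts the values at the nodes of $Q$, the value at node $0$ being zero. The *assembled matrix* is

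$$A=\sum_Q\gamma_Q\,R_Q^TK_QR_Q. \tag{3}$$

**Proposition 2.1.** *If all elements are Z-elements, then $A$ is a nonsingular M-matrix. If all are coercive, then $A+A^T$ is s.p.d.*

*Proof.* A Z-element $K$ is irreducible. Otherwise there is a proper nonempty index set $I$ with $K_{ij}=0$ for $i\in I$, $j\notin I$. The diagonal block belonging to $I$ then has zero row sums, so every principal submatrix containing it is singular, contrary to nondegeneracy. Hence the matrix assembled on all nodes $0,\dots,n$ is irreducible, with nonpositive off-diagonal entries and zero row sums. Its proper principal submatrices are nonsingular M-matrices [2, Ch. 6].

In the coercive case, $v^TAv=0$ forces $v$, extended by $v_0=0$, to be constant on every cell. Thus $v=0$. ∎

We use three known results.

**Theorem 2.2** ([1, Theorems 3.5 and 3.8]). *The multiplicative Schwarz method converges unconditionally for nonsingular M-matrices and for s.p.d. matrices.*

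**Lemma 2.3** (Farkas). *Let $r_0,\dots,r_N$ be real vectors of the same length. Either $\sum_j\gamma_jr_j=0$ for some $\gamma_j\ge0$ with $\gamma_0>0$, or there is a vector $\phi$ with $\langle\phi,r_j\rangle\ge0$ for all $j$ and $\langle\phi,r_0\rangle>0$.*

**Theorem 2.4** (Ramsey [12]). *For all positive integers $l\le L$ and $c$ there is a $p$ such that, whenever the $l$-element subsets of $\{1,\dots,p\}$ are colored with $c$ colors, some $L$-element set has all its $l$-element subsets of one color.*

## 3. Test maps

Throughout this section we fix a number $\lambda>1$ and two elements $K'$ and $K''$, which may coincide. We assume that $K'$ has a positive off-diagonal entry and that $K''$ is not symmetric.

Let $p\ge2$. A *signal* is a vector $a\in\mathbb R^p$, with the convention

$$a_0=a_p/\lambda .$$

It represents the error at one node during a sweep that multiplies the error by $\lambda$. We say that $a$ *jumps* at $t\in\{1,\dots,p\}$ if $a_t\ne a_{t-1}$, and we put $\operatorname{var}(a)=\sum_{t=1}^p|a_t-a_{t-1}|$. Only the zero signal has no jump. The signal $\mathbf 1$ jumps only at $t=1$.

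Let $F$ be a set of signals containing $0$ and $\mathbf 1$. A *test map* on $F$ is a map $\phi:F\to\mathbb R^p$ such that

$$\phi(a)_t=0\ \text{ unless $a$ jumps at } t,\qquad \langle\phi(\mathbf 1),\mathbf 1\rangle=1, \tag{4}$$

and, for $K\in\{K',K''\}$ of order $k$,

$$\sum_{i,j=1}^kK_{ij}\,\langle\phi(a^i),a^j\rangle\ge0\qquad\text{for all }a^1,\dots,a^k\in F. \tag{5}$$

No linearity or continuity is required. Note that $\phi(0)=0$.

**Lemma 3.1.** *Suppose that some finite set $F$ containing $0$ and $\mathbf 1$ has no test map. Then there are a network over $\{K',K''\}$ and a decomposition for which either a subdomain matrix is singular or $\lambda$ is an eigenvalue of $T$.*

*Proof.* Consider vectors indexed by the pairs $(a,t)$ such that $a\in F$ jumps at $t$. For $K\in\{K',K''\}$ and $\mathbf a=(a^1,\dots,a^k)\in F^k$, define such a vector by

$$r(K,\mathbf a)_{(a,t)}=\sum_{i:\,a^i=a}\ \sum_jK_{ij}\,a^j_t .$$

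The left side of (5) is $\langle\phi,r(K,\mathbf a)\rangle$. For $r_0=r(K',(\mathbf 1,0,\dots,0))$ it equals $K'_{11}\langle\phi(\mathbf 1),\mathbf 1\rangle$. Since there is no test map, Lemma 2.3 gives weights $\gamma(K,\mathbf a)\ge0$, that of $r_0$ being positive, with

$$\sum_{K,\mathbf a}\gamma(K,\mathbf a)\,r(K,\mathbf a)=0. \tag{6}$$

Let $M$ be the larger of the orders of $K'$ and $K''$. Introduce nodes $(a,\nu)$ for $a\in F\setminus\{0\}$ and $\nu\in\mathbb Z/M\mathbb Z$. For each $(K,\mathbf a)$ of positive weight and each $\nu$, form a cell with element $K$ and that weight. Its $i$th node is $(a^i,\nu+i)$, or node $0$ if $a^i=0$. Only node $0$ can be repeated in a cell. Discard all nodes and cells that are not linked to node $0$. The nodes $(\mathbf 1,\nu)$ remain, because of the cells belonging to $r_0$.

Let $S_t$ consist of the nodes whose signal jumps at $t$. These sets cover the nodes other than $0$; empty ones are skipped. For $0\le t\le p$ let $v^t$ have the entry $a_t$ at node $(a,\nu)$. Then $v^t=v^{t-1}$ outside $S_t$. At a node $(a,\nu)\in S_t$, the entry of $Av^t$ is the $(a,t)$ entry of the sum in (6), and so it vanishes.

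If the subdomain matrices are nonsingular, these two properties say that $v^t=(I-P_t)v^{t-1}$. Hence $Tv^0=v^p=\lambda v^0$, and $v^0\ne0$. ∎

We now derive estimates for test maps. For simplicity we write them as though $\phi$ were defined on all of $\mathbb R^p$. Each instance of an estimate is deduced from finitely many instances of (4) and (5), at signals that do not depend on $\phi$. It therefore holds for every test map on a sufficiently large finite set. Put

$$D(a,b)=\langle\phi(a)-\phi(b),a-b\rangle,\qquad N(a)=D(a,0)=\langle\phi(a),a\rangle .$$

**Lemma 3.2.** *There is an integer $\tau\ge2$, depending only on $K'$ and $K''$, such that every test map satisfies $D(a,b)\ge0$ and*

$$|\langle\phi(a)-\phi(b),c-b\rangle|\le\frac\tau2\,\big(D(a,b)+D(c,b)\big). \tag{7}$$

*Proof.* Fix $b$ and write $u(a,c)=\langle\phi(a)-\phi(b),c-b\rangle$. This expression is linear in $c-b$, and $u(a,a)=D(a,b)$. Let $K\in\{K',K''\}$ have column sums $s_i$. They add up to zero.

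In (5) put $a$ in position $i$ and $b$ in all other positions. Since $K\mathbf 1=0$, we obtain

$$K_{ii}D(a,b)+s_i\langle\phi(b),a-b\rangle\ge0. \tag{8}$$

Adding the same inequality with $a$ and $b$ exchanged gives $(2K_{ii}-s_i)D(a,b)\ge0$. Choosing $i$ with $s_i\le0$ shows that $D\ge0$. If the $s_i$ are not all zero, they take both signs, and (8) bounds $|\langle\phi(b),a-b\rangle|$ by a constant times $D(a,b)$.

Next put $a$ in position $i$, $c$ in position $j\ne i$, and $b$ elsewhere. This gives

$$K_{ij}u(a,c)+K_{ji}u(c,a)+K_{ii}D(a,b)+K_{jj}D(c,b)+s_i\langle\phi(b),a-b\rangle+s_j\langle\phi(b),c-b\rangle\ge0.$$

Call $(\alpha,\beta)\in\mathbb R^2$ *admissible* if an inequality

$$\alpha\,u(a,c)+\beta\,u(c,a)+C\big(u(a,a)+u(c,c)\big)\ge0 \tag{9}$$

holds for all $a,b,c$, with $C>0$ depending only on $\alpha,\beta,K',K''$. The admissible pairs form a convex cone that is invariant under exchange of the coordinates. We have just shown that it contains every pair $(K_{ij},K_{ji})$. It also contains $(-1,-1)$, because

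$$0\le D(a,c)=u(a,a)+u(c,c)-u(a,c)-u(c,a).$$

We claim that $(1,1)$ is admissible. Choose $i\ne j$ with $K'_{ij}>0$. If $K'_{ji}\ge0$, add the pair $(K'_{ij},K'_{ji})$ to its mirror image. Otherwise $(1,-\beta)$ is admissible for some $\beta>0$, with a constant $C$. Define the signal $z$ by

$$z-b=\frac{\beta}{2C}\big((a-b)+(c-b)\big),$$

and add the corresponding inequalities for $(a,z)$ and $(c,z)$. The terms with first argument $z$ cancel, and there remains

$$\frac\beta{2C}\big(u(a,c)+u(c,a)\big)+\Big(C+\frac\beta{2C}\Big)\big(u(a,a)+u(c,c)\big)\ge0.$$

This proves the claim.

The cone thus contains the whole line $\alpha=\beta$. Since $K''$ is not symmetric, it contains points on both sides of that line, and so it is the whole plane. The pairs $(\pm1,0)$ give (7). ∎

We shall often use (7) in the following form:

$$|\langle\phi(a)-\phi(b),c-b\rangle|=\tau D(a,b)\quad\Longrightarrow\quad D(a,b)\le D(c,b). \tag{10}$$

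Part (i) of the next lemma is a doubling property, similar to that of the $\delta$-monotone maps in [8].

**Lemma 3.3.** *Every test map has the following properties.*

(i) *For any signals $b,w$, the function $\psi(x)=\langle\phi(b+xw),w\rangle$ is nondecreasing. If $I$ and $I'$ are adjacent intervals with $|I'|=\tau|I|$, the increment of $\psi$ over $I$ is at most $\tau$ times its increment over $I'$.*

(ii) *If $\operatorname{var}(a)\le R$, then $|\phi(a)_t|\le\Lambda(R)$ for all $t$, where $\Lambda(R)$ depends only on $R$, $\tau$ and $\lambda$. In particular it does not depend on $p$.*

(iii) *If $a_t=\tau^2\lambda$ for some $t\ge2$, then $N(a)\ge1$.*

*Proof.* (i) For the signals at the two ends of an interval, $D$ is the length of the interval times the increment of $\psi$. Monotonicity follows from $D\ge0$. The second assertion is (10), with the base point at the common end of $I$ and $I'$.

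(ii) On the line $x\mathbf 1$ we have $\psi(0)=0$ and $\psi(1)=1$. By (i),

$$\psi\big((1+1/\tau)x\big)\le(1+\tau)\psi(x)\qquad(x>0).$$

Hence $N(x\mathbf 1)\le\Lambda_0(x)$ for $x>0$, with a function $\Lambda_0$ that depends only on $\tau$.

Let $\sigma^t$ be the signal with entries $1/\lambda$ before time $t$ and $1$ from time $t$ on. It jumps only at $t$, by $\mu=1-1/\lambda$. By (4), $\langle\phi(x\sigma^t),\tau x\mathbf 1\rangle=\tau N(x\sigma^t)$. Thus (10) with $b=0$ gives $N(x\sigma^t)\le\Lambda_0(\tau x)$.

Every signal satisfies $c=\mu^{-1}\sum_t(c_t-c_{t-1})\sigma^t$, since the difference of the two sides has no jump. If $\operatorname{var}(c)\le\mu x$, it follows from (7) that

$$|\langle\phi(a),c\rangle|\le\max_t|\langle\phi(a),x\sigma^t\rangle|\le\frac\tau2\big(N(a)+\Lambda_0(\tau x)\big).$$

Take $x=\max(\tau R,2)/\mu$. The choice $c=\tau a$ gives $N(a)\le\Lambda_0(\tau x)$. The choice $c=e_t$ then gives $|\phi(a)_t|\le\tau\Lambda_0(\tau x)$.

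(iii) Let $c=\tau\lambda\sigma^t$. Then $c_1=\tau$ and $a_t=\tau c_t$. By (4), $\langle\phi(\mathbf 1),c\rangle=\tau N(\mathbf 1)$ and $\langle\phi(c),a\rangle=\tau N(c)$. Two applications of (10) give $1=N(\mathbf 1)\le N(c)\le N(a)$. ∎

## 4. Convergence for all decompositions

The estimates of Sect. 3 are incompatible when $p$ is large. We see this from signals that rise in many small steps. By Lemma 3.3 a test map must spread its weight over many of these steps, whereas (7) forces it to concentrate the weight on a few.

**Proposition 4.1.** *Let $K'$, $K''$ and $\lambda$ be as in Sect. 3. Then for some $p$ there is a finite set of signals, containing $0$ and $\mathbf 1$, that has no test map.*

*Proof.* Put $H=\tau^2\lambda$, $r=2\tau$ and $\Lambda=\Lambda(4H)$. Choose $j\ge2$ so large that

$$\delta:=\Lambda\,(1+1/\tau)^{-j}<\frac1{2r^4H}, \tag{11}$$

and put $m=(1+\tau)^j$, $h=H/m$ and $\eta=\delta/m$. Note that $m\ge r$. Partition $[-\Lambda,\Lambda]^{2m}$ into finitely many boxes with sides at most $\eta$. Let $p$ be given by Theorem 2.4 for $l=2m$ and $L=2m+2r$, with these boxes as the colors.

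For times $t_1<\dots<t_{2m}$ in $\{1,\dots,p\}$, the associated *tent* is the signal that starts at zero, rises by $h$ at each of $t_1,\dots,t_m$, and falls by $h$ at each of the remaining times. Its variation is $2H$.

There are finitely many tents, and hence only finitely many instances of Lemmas 3.2 and 3.3 that can be needed below. Let $F$ be a finite set large enough for all of them, and suppose that $\phi$ is a test map on $F$. The *weights* of a tent $a$ are the numbers $g_i=\phi(a)_{t_i}$, $1\le i\le 2m$. All other entries of $\phi(a)$ vanish.

*Step 1: each weight is small, but their sum is not.* Let $a$ be a tent and $t=t_i$. Let $a^x$ be obtained from $a$ by replacing the entry $a_t$ with $a_{t-1}+x$. By (4) and Lemma 3.3(i), the function $\psi(x)=\phi(a^x)_t$ is nondecreasing and $\psi(0)=0$. Thus $g_i\ge0$ for $i\le m$, and $g_i\le0$ for $i>m$.

Let $i\le m$. Lemma 3.3(i), applied to $[0,x]$ and $[x,(1+\tau)x]$, gives

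$$\psi\big((1+\tau)x\big)\ge(1+1/\tau)\,\psi(x)\qquad(x>0).$$

Since $H=(1+\tau)^jh$ and $\operatorname{var}(a^H)\le4H$, we obtain $\Lambda\ge\psi(H)\ge(1+1/\tau)^jg_i$.

Moreover, the entries of $a$ lie in $[0,H]$ and $a_{t_m}=H$. Lemma 3.3(iii) therefore gives $1\le N(a)\le H\sum_{i\le m}g_i$. Every tent thus satisfies

$$0\le g_i\le\delta\quad(1\le i\le m),\qquad G:=\sum_{i=1}^mg_i\ge\frac1H. \tag{12}$$

*Step 2: the weights can be made almost independent of the times.* Color each $2m$-element set of times by the box that contains the weights of its tent. There is a set $\Theta$ of $2m+2r$ times whose $2m$-element subsets all have the same color. From now on $g_i$ and $G$ refer to one fixed tent with times in $\Theta$. The $i$th weight of any other such tent differs from $g_i$ by at most $\eta$.

*Step 3: comparison of three tents.* Fix $i$ with $0\le i\le m-r$. Divide $\Theta$, in increasing order, into an initial part of $i$ times, three windows of $r$ times each, and a final part. Let $a,b,c$ be the tents that use the initial part, the final part, and the first, second and third window, respectively. They agree at all times of the initial and final parts.

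At the $l$th time of its window, each of these tents has the value $(i+l)h$. At that time a tent with an earlier window has the value $(i+r)h$, and a tent with a later window has the value $ih$. Put

$$X_i=\sum_{l=1}^r l\,g_{i+l},\qquad Y_i=\sum_{l=1}^r(r-l)\,g_{i+l}.$$

If $y,z\in\{a,b,c\}$ and the window of $y$ precedes that of $z$, then

$$|\langle\phi(y),y-z\rangle-hX_i|\le hr^2\eta,\qquad|\langle\phi(z),z-y\rangle+hY_i|\le hr^2\eta .$$

Hence $D(a,b)$ and $D(c,b)$ are at most $h(X_i-Y_i+2r^2\eta)$.

On the other hand, $b$ and $c$ agree whenever $a$ jumps, so $\langle\phi(a),c-b\rangle=0$. Therefore

$$\langle\phi(a)-\phi(b),c-b\rangle=\langle\phi(b),b-c\rangle\ge h(X_i-r^2\eta).$$

Inequality (7) now gives $X_i-\tau(X_i-Y_i)\le3\tau r^2\eta$, that is,

$$\sum_{l=1}^rw_l\,g_{i+l}\le3\tau r^2\eta,\qquad w_l=l-\tau(2l-r). \tag{13}$$

*Step 4: summation.* Since $r=2\tau$, we have $|w_l|\le r^2$ and

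$$\sum_{l=1}^rw_l=\frac{r(r+1)}2-\tau r=\tau .$$

For each $l$, the sum $\sum_{i=0}^{m-r}g_{i+l}$ differs from $G$ by at most $r\delta$, by (12). Adding (13) over $0\le i\le m-r$ therefore yields

$$\tau G-r^4\delta\le3\tau r^2m\eta=3\tau r^2\delta\le r^4\delta .$$

By (11), $G\le2r^4\delta<1/H$. This contradicts (12). ∎

**Theorem 4.2.** *Let $\mathcal K$ be a family of elements, that is, of nondegenerate real matrices with zero row sums as defined in Sect. 2. The following statements are equivalent.*

(a) *The multiplicative Schwarz method converges unconditionally for the assembled matrix of every network over $\mathcal K$.*

(b) *All members of $\mathcal K$ are Z-elements, or all are symmetric positive semidefinite.*

*If (b) fails and all members of $\mathcal K$ are coercive, then every $\lambda>1$ is an eigenvalue of $T$ for some network over $\mathcal K$ and some decomposition.*

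*Proof.* Proposition 2.1 and Theorem 2.2 show that (b) implies (a). Suppose that (b) fails.

Assume first that all elements are symmetric. Then some $K\in\mathcal K$, of order $k$, is not positive semidefinite. Since $K\mathbf 1=0$, the matrix $K_0$ obtained by deleting its last row and column has a negative eigenvalue. The sum of all symmetric permutations of $K$ is a positive multiple of $kI-\mathbf 1\mathbf 1^T$, because $K$ has zero row sums and positive trace. Deleting the last row and column of that sum leaves an s.p.d. matrix $L_0$. For every $\gamma>0$ the matrix $K_0+\gamma L_0$ has the form (3), and for some $\gamma>0$ it is singular. Thus (a) fails. This case cannot occur for coercive elements.

Otherwise $\mathcal K$ contains elements $K'$ and $K''$ as in Sect. 3. For any $\lambda>1$, Proposition 4.1 and Lemma 3.1 give either a singular subdomain matrix or an iteration matrix with eigenvalue $\lambda$. In both cases (a) fails. For coercive elements, Proposition 2.1 excludes the first possibility. ∎

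**Remark 4.3.** The two norms used in [1] correspond to two solutions of (4) and (5). For symmetric positive semidefinite elements one can take $\phi(a)_t=(a_t-a_{t-1})/(1-1/\lambda)$. This map spreads its weight evenly over the rise of a tent, as in (12). For Z-elements with zero column sums one can take $\phi(a)=\operatorname{sign}(a_t)e_t$, where $t\ge1$ is the first time at which $|a_t|$ is largest. This map puts all its weight on the top step and satisfies (13). A theory covering both kinds of element at once would need both properties.

**Remark 4.4.** A fixed relaxation parameter does not restore convergence. If $T$ has the eigenvalue $\lambda>1$, then $I-\theta(I-T)$ has spectral radius greater than one for every $\theta>0$. If instead each factor in (2) is replaced by $I-\omega P_t$ with $0<\omega<2$, one can repeat each subdomain many times, since $(I-\omega P_t)^j\to I-P_t$.

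## 5. Cubic grids

The networks of Lemma 3.1 have no geometric structure. In three dimensions they can be reproduced on a uniform grid by a suitable choice of the coefficient.

Let $K$ be an element of order eight, indexed by the corners of the unit cube. Consider a box divided into unit cubes, each carrying $K$ with its own positive weight, and impose Dirichlet conditions on the boundary of the box. We call the resulting matrix (3) a *grid matrix* of $K$.

**Theorem 5.1.** *Let $K$ be a coercive element of order eight. The multiplicative Schwarz method converges unconditionally for all grid matrices of $K$ if and only if $K$ is symmetric or is a Z-element. Otherwise $\rho(T)$ is unbounded as the box, the weights and the decomposition vary.*

*Proof.* Sufficiency is contained in Theorem 4.2. For the converse, let $\lambda>1$. Take a network over $\{K\}$, with assembled matrix $\hat A$ and cells numbered $1,\dots,N$, and a decomposition $(S_t)$ whose iteration matrix has the eigenvalue $\lambda$.

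We represent each cell by one *active* cube, and each node $x\in\{0,\dots,n\}$ by a connected set of cubes, its *wire*. Label the cubes by integer triples, and place the $q$th active cube at $(8q,0,0)$. With $l_x=2x+3$, the wire of $x$ consists of:

- the plate $(-2x,j,l)$, where $|j|\le3$ and $|l|\le l_x$;
- the four rows $(i,\pm3,\pm l_x)$, where $-2x\le i\le8N+1$;
- for each corner of a cell $q$ that carries the node $x$, with direction $(\alpha,\beta,\sigma)\in\{\pm1\}^3$, the column $(8q+\alpha,\beta,\sigma l)$, $1\le l\le l_x$, and the cube $(8q+\alpha,2\beta,\sigma l_x)$.

Different wires have no common vertex, and each corner of an active cube lies on the wire of its node. Take a box containing all these cubes in its interior, and prolong one row of wire $0$, in the direction of increasing $i$, to the boundary.

Give the active cubes the weights of their cells, the wire cubes the weight $\omega$, and all other cubes the weight $\eta$. The $t$th subdomain consists of the unknowns on the wires of $S_t\cup\{0\}$, together with all unknowns that lie on no wire.

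The latter unknowns are solved for in every step. Hence the iteration on the wire unknowns is the Schwarz iteration for the Schur complement

$$B+\omega W+\eta B'.$$

Here $B$ comes from the active cubes, $W$ comes from the wires, and $B'$ does not depend on $\omega$ or $\eta$. As in Proposition 2.1, $B+\omega W$ has positive definite symmetric part. By continuity we may therefore set $\eta=0$.

Let the columns of $Z$ be the indicator vectors of the wires $1,\dots,n$. Then $Z^TBZ=\hat A$. The matrix $W$ is block diagonal with one block for each wire, and coercivity gives $\ker W=\ker W^T=\operatorname{range}Z$.

On a subdomain $S$, one step replaces $v_S$ by $-(B_{SS}+\omega W_{SS})^{-1}B_{SS^c}v_{S^c}$. Let $Z_S$ be the part of $Z$ belonging to the wires in $S$. Block inversion with respect to $\operatorname{range}Z_S$ and its orthogonal complement gives

$$(B_{SS}+\omega W_{SS})^{-1}\to Z_S(Z_S^TB_{SS}Z_S)^{-1}Z_S^T\qquad(\omega\to\infty).$$

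The limiting step thus acts on $\operatorname{range}Z$ as the corresponding step for $\hat A$, and the limiting iteration matrix has the eigenvalue $\lambda$. Choosing first $\omega$ large and then $\eta>0$ small gives $\rho(T)>\lambda/2$. ∎

**Example 5.2.** Conduction with a Hall effect is described by the bilinear form

$$\int\gamma\,\big(\nabla u\cdot\nabla v+\varepsilon(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v)\big),\qquad\gamma>0.$$

The differential equation satisfies the maximum principle. Its trilinear element on the unit cube is coercive, since the symmetric part is the element of the Laplacian. For two corners joined by an edge in the first coordinate direction, the two off-diagonal entries are $\varepsilon/6$ and $-\varepsilon/6$. By Theorem 5.1, for *every* $\varepsilon\neq0$ there are a grid, a piecewise constant $\gamma$ and a decomposition for which the multiplicative Schwarz method diverges.

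**Remark 5.3.** The additive method behaves differently. Suppose that $|\arg(v^*Av)|\le\vartheta<\pi/4$ and $v^*Av\ne0$ for all complex $v\ne0$, as in Example 5.2 with $|\varepsilon|<1$. If $\sum_tP_tv=\mu v$, then

$$\bar\mu\,v^*Av=\sum_t(P_tv)^*A(P_tv),$$

so $\operatorname{Re}\mu>0$. For every decomposition, the additive method therefore converges with a sufficiently small damping parameter.

## 6. Matrices with nonzero row sums

We now allow in (3) matrices $K_Q=I-E_Q$ with $E_Q$ small in the spectral norm, and show that they form a third class with unconditional convergence. The proof measures the whole history of the error at each node.

Let $f$ be a function from $\{0,\dots,L\}$ to $\mathbb R$ or to Euclidean space. A *system of increments* of $f$ is a list of numbers $|f(t_i)-f(s_i)|$ with $s_1<t_1\le s_2<t_2\le\cdots$. Let $V_j(f)$ be the largest sum of a system of at most $j$ increments. For scalar $f$ put

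$$\|f\|_*^2=\sum_{l\ge0}2^{-l}\,V_{2^l}(f)^2 .$$

This is a seminorm. It does not increase when $f$ is composed with a nondecreasing map of $\{0,\dots,L\}$ into itself. It comes from the interpolation spaces studied by Pisier and Xu [11], who determined their type and cotype. The following estimate is in the spirit of their work, and we prove it directly.

**Lemma 6.1.** *There is an absolute constant $C_0$ such that, for $f=(f_1,\dots,f_k)$ and $E\in\mathbb R^{k\times k}$,*

$$\Big(\sum_i\|(Ef)_i\|_*^2\Big)^{1/2}\le C_0\log(2k)\,\|E\|_2\,\Big(\sum_i\|f_i\|_*^2\Big)^{1/2}.$$

*Proof.* Below, $C$ denotes absolute constants and $d=\lceil\log_2(2k)\rceil$. For $s\in\mathbb Z$ let $n_s(f)$ be the largest length of a system of increments that are all at least $2^s$. Put $\Phi(f)=\sum_s4^sn_s(f)$. If $\|E\|_2\le1$, then $\Phi(Ef)\le\Phi(f)$. It therefore suffices to prove, for every $f$, that

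$$\Phi(f)\le Cd\sum_i\|f_i\|_*^2,\qquad\sum_i\|f_i\|_*^2\le Cd\,\Phi(f). \tag{14}$$

Consider first a scalar function $g$. If $2^l\le n_s(g)<2^{l+1}$, then $2^s\le2^{-l}V_{2^l}(g)$. Summing over these $s$, and then over $l$, gives $\Phi(g)\le\frac83\|g\|_*^2$.

Next, every $z\in\mathbb R^k$ with $|z|\ge2^s$ satisfies

$$\sum_{j=s-d}^{s}4^j\,\#\{i:|z_i|\ge2^j\}\ge\tfrac3{16}\,4^s.$$

This is clear if some $|z_i|\ge2^s$. Otherwise it follows by rounding the $|z_i|$ down to powers of two, since the entries below $2^{s-d}$ contribute at most $4^s/4$ to $|z|^2$. Apply this inequality to the increments counted by $n_s(f)$ and sum over $s$. We obtain $\Phi(f)\le Cd\sum_i\Phi(f_i)$, and hence the first part of (14).

For the second part write $n_s=n_s(f)$. Let $f^s$ start at $f(0)$ and stay constant, except that it is reset to $f(t)$ whenever its distance from $f(t)$ is at least $2^s$. It has at most $n_s$ jumps, and $|f-f^s|<2^s$. With $g^s=f^s-f^{s+1}$ we have $f=f(0)+\sum_sg^s$. Here $|g^s|\le3\cdot2^s$, and $g^s$ is nonzero on at most $2n_s$ intervals of constancy.

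Let a scalar step function $g$ have the absolute values $y_1\ge y_2\ge\cdots$ on its intervals. An interval contains at most two end points of the nonzero increments of a system, counted with multiplicity. Thus $V_j(g)\le2(y_1+\dots+y_j)$, and Hardy's inequality gives $\|g\|_*^2\le C\sum_iy_i^2$. Consequently, the numbers

$$b_{ls}=2^{-l/2}\Big(\sum_iV_{2^l}(g_i^s)^2\Big)^{1/2},\qquad\alpha_s=2^s\sqrt{n_s}$$

satisfy

$$\sum_lb_{ls}^2\le C\alpha_s^2,\qquad b_{ls}\le C\sqrt k\;2^{s-l/2}\min(2^l,n_s).$$

Let $B_{lj}$ and $\beta_j$ be the sums of $b_{ls}$ and of $\alpha_s$, respectively, over the $s$ with $2^j\le n_s<2^{j+1}$. Each $\beta_j$ is at most three times its largest term, so $\sum_j\beta_j^2\le9\,\Phi(f)$. Moreover,

$$\sum_lB_{lj}^2\le C\beta_j^2,\qquad B_{lj}\le C\sqrt k\;2^{-|l-j|/2}\beta_j. \tag{15}$$

By the triangle inequality, $\sum_i\|f_i\|_*^2\le\sum_l\big(\sum_jB_{lj}\big)^2$. The terms with $|l-j|\le d$ contribute at most $Cd\sum_j\beta_j^2$, by the Cauchy–Schwarz inequality and the first part of (15). The others contribute at most $C\sum_j\beta_j^2$, by Young's convolution inequality and the second part, since $\sqrt k\,2^{-d/2}\le1$. This proves (14). ∎

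**Theorem 6.2.** *There is an absolute constant $c>0$ with the following property. Let $A$ have the form (3), where each $K_Q=I-E_Q$ is a real matrix of order $k_Q$ and*

$$\|E_Q\|_2\le\frac{c}{\log(2k_Q)} .$$

*Then the multiplicative Schwarz method converges unconditionally for $A$.*

*Proof.* Take $c=\min\{1/2,\,1/(2C_0)\}$. Write $A=\Gamma-N$, where $\Gamma=\sum_Q\gamma_QR_Q^TR_Q$ is a positive diagonal matrix. Since $\|E_Q\|_2<1$, the symmetric part of $A$ is positive definite. All principal submatrices of $A$ are therefore nonsingular.

Let $v(t)$, $0\le t\le L$, be the error after $t$ local solves, and put $y(t)=\Gamma^{-1}Nv(t)$. For each node $x$, the function $y_x$ is a convex combination of the components at $x$ of the functions $E_QR_Qv$, with coefficients $\gamma_Q/\Gamma_{xx}$. Lemma 6.1 gives

$$\sum_x\Gamma_{xx}\|y_x\|_*^2\le\sum_Q\gamma_Q\sum_i\|(E_QR_Qv)_i\|_*^2\le\frac14\sum_x\Gamma_{xx}\|v_x\|_*^2. \tag{16}$$

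Whenever $x$ belongs to the subdomain just solved, $v_x(t)=y_x(t)$. Let $\theta(t)$ be the last such time not exceeding $t$, or $0$ if there is none. Then $v_x-y_x\circ\theta$ is a single step of height $|v_x(0)-y_x(0)|$. Hence

$$\|v_x\|_*\le\|y_x\|_*+\sqrt2\,|v_x(0)-y_x(0)| .$$

Together with (16), this bounds every $\|v_x\|_*$ independently of $L$.

A system of $2^l$ increments of size at least $\varepsilon$ would give $\|v_x\|_*^2\ge2^l\varepsilon^2$. It follows that $v(t)$ converges as $t\to\infty$. Every component of $Av(t)$ vanishes infinitely often, so the limit is zero. ∎

For large $k$ this class contains matrices that are neither symmetric nor H-matrices. Take $E$ to be a nonsymmetric Hadamard matrix multiplied by $c/(\sqrt k\log(2k))$; the comparison matrix of $I-E$ then has negative row sums. Thus the dichotomy of Theorem 4.2 needs its hypothesis on the row sums.

Finally, the logarithm in Theorem 6.2 cannot be improved. The following example is of the type used by Oswald [10] in his study of SOR.

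**Example 6.3.** Let $k\ge8$, and let $L$ be strictly lower triangular with

$$L_{ij}=\frac1{(i-j)\log k},\qquad i>j.$$

Put $A=I-E$ with $E=L-L^T$. Hilbert's inequality gives $\|E\|_2\le\pi/\log k$. On the other hand,

$$\rho(L+L^T)\ge\frac1k\,\mathbf 1^T(L+L^T)\mathbf 1=\frac2{\log k}\sum_{i=2}^k\frac1i>1 .$$

Since $\rho(L)=0$, there is a $\nu>1$ with $\rho(L+L^T/\nu)=1$. A Perron vector $v$ of this nonnegative matrix satisfies

$$-(I-L)^{-1}L^Tv=-\nu v.$$

Thus the Gauss–Seidel method, which is (2) with subdomains of one node each, diverges for $A$.
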